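# DUALITY GAPS FOR HAMILTON-JACOBI EQUATIONS WITH QUASICONVEX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $u_t+H(Du,u)=0$ on $\mathbb R^n$, $n\ge2$, where $H$ is continuous, nondecreasing in $u$ and satisfies $H(0,u)=0$. The initial conditions are bounded, Lipschitz and quasiconvex. For sublinear $H$, Volle's duality for the level sum writes the solution as a supremum of one-dimensional solutions. We prove that this formula holds for all such data if and only if the concavity inequalities satisfied by each $H(\cdot,r)$ on simplices survive independent positive rescalings of the vertices. Otherwise no supremum formula that treats the quasiconvex conjugate one direction at a time can hold. The class obtained contains Hamiltonians which are neither concave nor homogeneous, but its radial or analytic members are, at each level $r$, one or the other.

## 1. Introduction

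A convex function is the supremum of its affine minorants. Hopf's formula says that, for every continuous $H$, one solves $u_t+H(Du)=0$ by letting these minorants evolve separately ([2], [10], [12]). For a quasiconvex function $g$ the affine minorants have to be replaced by the functions of one variable
$$g_y(x)=\inf\{g(z):\langle z,y\rangle\ge\langle x,y\rangle\},\qquad y\neq0 .$$
Write $S_tg$ for the viscosity solution at time $t$ of
$$u_t+H(Du,u)=0\ \text{ on }]0,+\infty[\times\mathbb R^n,\qquad u(0,\cdot)=g. \tag{1.1}$$
The counterpart of Hopf's formula is then
$$S_tg=\sup_{y\ne0}S_tg_y, \tag{1.2}$$
which reduces (1.1) to uncoupled problems in one space dimension.

When $H$ is sublinear in the gradient, $S_tg$ is a level sum, by Barron, Jensen and Liu [5] and Volle [15, Theorem 5.5]. In this case (1.2) is Volle's dual formula [15, (4.4)] for that level sum. The quasiconvex Hopf formula of [6], extended to semicontinuous data in [1], gives (1.2) for Hamiltonians that are only positively homogeneous (p.h.) in the gradient; see also the survey [13]. Formula (1.2) holds as well for concave Hamiltonians, whose semigroup commutes with suprema. We know of no earlier result on (1.2) outside these two classes.

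In this paper we find all the Hamiltonians for which (1.2) holds, under the assumptions of the abstract. Call a finite family $(p_i)$ admissible for a function $F$ if $F(\sum\theta_ip_i)\ge\sum\theta_iF(p_i)$ for all convex combinations. Formula (1.2) holds for all bounded Lipschitz quasiconvex $g$ exactly when, for every $r$, the admissible families of $H(\cdot,r)$ stay admissible after each $p_i$ is multiplied by its own positive number. When this fails, no other way of processing Volle's conjugate direction by direction can repair the formula (Theorem 5.8).

The criterion separates equations which look alike. In the plane, (1.2) is true for $u_t+|u_{x_1}u_{x_2}|^{1/4}=0$ and false for $u_t+(u_{x_1}^2+u_{x_2}^2)^{1/4}=0$. Among Hamiltonians convex in the gradient, the sublinear ones of [15] are the only ones allowed. Differentiability at the origin forces concavity, while radial symmetry or analyticity forces concavity or homogeneity (Corollary 6.1). We also show that the joint quasiconvexity in $(t,x)$ obtained in [15, Proposition 5.2] characterizes homogeneous Hamiltonians (Proposition 6.4). Unlike [15], we do not treat unbounded or non-Lipschitz data.

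Three other works are related to ours. Kagaya, Liu and Mitake [11] give sufficient conditions, covering $H=|p|^\alpha$ with $0<\alpha<1$, for positive coercive solutions to stay quasiconvex; this is a weaker property than (1.2). Roos [14] proves a converse theorem of a similar kind: for smooth $H(p)$, variational and viscosity solutions always agree only if $H$ is convex or concave. Chen and Mourrat [7] have recently found another supremum formula outside the classical cases, for a bilinear Hamiltonian and separable data.

## 2. Definitions, notations

Throughout, $n\ge2$ and
$$H:\mathbb R^n\times\mathbb R\to\mathbb R\ \text{ is continuous},\quad H(p,\cdot)\text{ is nondecreasing},\quad H(0,\cdot)=0. \tag{2.1}$$
The Hamiltonians of [15] satisfy (2.1). If $H$ does not depend on $u$, the last condition is only a normalization. All initial conditions are bounded and Lipschitz, and $\mathcal Q$ is the set of those which are quasiconvex. We write $\vee,\wedge$ for max and min.

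We use the following classical facts ([3], [9]).

**(S1)** Bounded Lipschitz sub- and supersolutions obey the comparison principle. If $g$ is $L$-Lipschitz, (1.1) has a unique bounded Lipschitz solution. It lies between $\inf g$ and $\sup g$ and is $L$-Lipschitz in $x$. Its Lipschitz constant in $t$ is at most the maximum of $|H|$ on $K=\{|p|\le L,\ |r|\le\|g\|_\infty\}$. The maps $S_t$ form an order preserving semigroup commuting with translations.

**(S2)** If a uniformly bounded equi-Lipschitz sequence of data converges pointwise, so do the solutions, and their limit is the solution for the limit datum.

**(S3)** Changing $H$ by at most $\varepsilon$ on $K$ changes $S_tg$ by at most $t\varepsilon$.

The Fréchet super- and subdifferentials $D^+w$ and $D^-w$ of a Lipschitz function at a point lie in Clarke's generalized gradient. Their elements are therefore convex combinations of limits of gradients taken at nearby points of differentiability ([8, Theorem 2.5.1]).

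A *ridge function* of direction $y\neq0$ is a function $\rho=\phi(\langle\cdot,y\rangle)$ with $\phi$ bounded, Lipschitz and nondecreasing. By (S1), $S_t\rho$ is again a ridge function of direction $y$. The greatest such function below $g$ is $g_y$, which inherits the bounds and the Lipschitz constant of $g$.

Volle's conjugate is $g^c(y,r)=\sup\{\langle x,y\rangle:g(x)<r\}$. Since $\{g<r\}$ is open,
$$g_y(x)<r\iff\langle x,y\rangle<g^c(y,r). \tag{2.2}$$
Thus $g^c(y,\cdot)$ determines $g_y$, and $(g_y)^c(y,\cdot)=g^c(y,\cdot)$. If $g\in\mathcal Q$, separating $x$ from $\{g<g(x)\}$ gives some $y$ with $g_y(x)=g(x)$.

We set
$$R_tg=\sup_{y\neq0}S_tg_y .$$
This function is quasiconvex and $R_tg\le S_tg$. We say that $H$ has *no gap* if $R_tg=S_tg$ for all $g\in\mathcal Q$ and $t>0$.

## 3. The rescaling property

Let $F:\mathbb R^n\to\mathbb R$ be continuous with $F(0)=0$. We write $\Theta$ for the simplex $\{\theta_i\ge0,\ \sum\theta_i=1\}$ of the appropriate dimension. A finite family $(p_i)$ of nonzero vectors, not necessarily distinct, is *admissible* for $F$ if
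$$F\Big(\sum\theta_ip_i\Big)\ge\sum\theta_iF(p_i)\qquad\text{for all }\theta\in\Theta .$$
This is the classical condition for $\max_i(\langle x,p_i\rangle-tF(p_i))$ to be a viscosity solution on all of $\mathbb R\times\mathbb R^n$ (compare [2]). The *rescaling property* is the following:

**(R)** If $(p_i)$ is admissible, then $(\lambda_ip_i)$ is admissible for all $\lambda_i>0$.

Concave functions and p.h. functions have this property. To study the others we introduce the closed cone
$$N_F=\{p:F(\lambda p)=\lambda F(p)\text{ for all }\lambda>0\},$$
which contains $0$, and its open complement $U_F$.

**Lemma 3.1.** *Let $G:\mathbb R^n\to\mathbb R$ be continuous, and concave on every segment contained in an open set $U$. Let $k_i\le G(p_i)$. If $G(\sum\theta_ip_i)\ge\sum\theta_ik_i$ for all $\theta\in\Theta$ such that $\sum\theta_ip_i\notin U$, then this inequality holds on all of $\Theta$.*

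*Proof.* Suppose that the difference of the two sides has a negative minimum on $\Theta$, and take a minimizer $\theta$ of largest Euclidean norm. It is not a vertex, and $\sum\theta_ip_i\in U$. Hence $\theta$ is the midpoint of a small segment of $\Theta$ on which the difference is concave. Both ends of this segment are minimizers, and one of them has larger norm. □

Suppose that a continuous function $G$ passes strictly below its chord somewhere on a segment $I$. Let $e$ be the first minimum point of the difference between $G$ and this chord. Then $e$ is interior to $I$, and $G(e)$ lies strictly below the chord over $[y,z]$ whenever $y,z\in I$ and $e\in\,]y,z[$. We call such a point a *dent* of $G$ on $I$.

**Lemma 3.2.** *If $F$ has property (R), it is concave on every ray issued from $0$ and on every segment contained in $U_F$.*

*Proof.* The pair $(p,p)$ is admissible, hence so is $(\lambda_1p,\lambda_2p)$. This proves the first assertion.

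Suppose that $F$ has a dent $e$ on a segment $I\subset U_F$. By the first assertion, the direction $v$ of $I$ is independent of $e$. Fix $\lambda_1,\lambda_2>0$. For small $\varepsilon>0$ the segment $J=[\lambda_1e-\varepsilon v,\lambda_2e+\varepsilon v]$ lies in the cone generated by $I$. Its midpoint is $\bar e=\frac12(\lambda_1+\lambda_2)e$. Let $\bar F$ be the convex hull of $F|_J$.

If $F(\bar e)>\bar F(\bar e)$, consider the component of $\{F>\bar F\}$ containing $\bar e$. There $\bar F$ is affine, so the two ends of this component form an admissible pair. By (R), their radial projections on $I$ form one too. This is impossible, because the dent $e$ lies strictly between these projections. Therefore
$$2F(\bar e)=2\bar F(\bar e)\le F(\lambda_1e-\varepsilon v)+F(\lambda_2e+\varepsilon v).$$
Letting $\varepsilon\to0$, we see that $F$ is convex on the ray of $e$. It is then linear on this ray, which contradicts $e\in U_F$. □

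## 4. The dual formula under the rescaling property

We shall show that $R_tg$ is a supersolution. We first need some information on one-dimensional solutions. Part a) below is an instance of an observation of Barron and Jensen [4].

**Lemma 4.1.** *Assume that each $H(\cdot,r)$ is concave on rays. Let $\rho=\phi(\langle\cdot,y\rangle)$ be an $L$-Lipschitz ridge function, with $|y|=1$ and $L>0$. Let $v(t,x)=S_t\rho(x)$ and $t>0$.*

*a) If $(\alpha,p)\in D^+v(t,x)$, then $p\in[0,L]y$ and $\alpha+H(p,v(t,x))\ge0$.*

*b) If $v(t,x)\ge r$, then $\phi\big(\langle x,y\rangle-tH(Ly,r)/L\big)\ge r$.*

*c) If $y\in N_{H(\cdot,r)}$, then $v(t,x)\ge r\wedge\phi\big(\langle x,y\rangle-tH(y,r)\big)$.*

*Proof.* The limits of gradients of $v$ at $(t,x)$ lie in $\mathbb R\times[0,L]y$ and satisfy the equation. Taking convex combinations and using concavity on the ray gives a).

For b), let $r'<r$ and $c=H(Ly,r')/L$. Put $\bar v(t,x)=r'\vee\phi(\langle x,y\rangle-tc)$. Its subgradients have the form $(-c\lambda,\lambda y)$ with $0\le\lambda\le L$, and
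$$H(\lambda y,\bar v)\ge H(\lambda y,r')\ge c\lambda .$$
So $\bar v$ is a supersolution and $v\le\bar v$. If $v(t,x)\geq r$, it follows that $\phi(\langle x,y\rangle-tc)\ge r$. Now let $r'\to r$.

The right-hand side in c) is a subsolution, because $H(\lambda y,s)\le\lambda H(y,r)$ for $s\le r$ and $\lambda\ge0$. □

**Lemma 4.2.** *Every $g\in\mathcal Q$ is the pointwise limit of a uniformly bounded equi-Lipschitz sequence of minorants $f\in\mathcal Q$ such that:*

*a) $f$ attains its infimum on every closed half-space, and hence on $\mathbb R^n$;*

*b) $\{f\le r\}$ is the closure of $\{f<r\}$ for every $r>\min f$.*

*Proof.* Let $m=\inf g$. Take a dense sequence $(x_i)$ and unit vectors $y_i$ with $g_{y_i}(x_i)=g(x_i)$. Put
$$f_j=m\vee\max_{i\le j}\Big(g_{y_i}+\frac{\arctan\langle\cdot,y_i\rangle-3}{j}\Big).$$
These functions are quasiconvex and equi-Lipschitz, and $m\le f_j\le g$. They converge to $g$ at each $x_i$, hence everywhere. Also $f_j=m$ on $\{g<m+1/j\}$.

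Fix $j$ and write $f_j=m\vee\max_i\phi_i(\langle\cdot,y_i\rangle)$. Each $\phi_i$ is continuous and strictly increasing, with $\inf\phi_i<m$. For $r\ge m$, the set $\{f_j\le r\}$ is defined by the inequalities $\langle z,y_i\rangle\le\phi_i^{-1}(r)$, where $i$ ranges over the indices with $r<\sup\phi_i$. For $r>m$, the nonempty set $\{f_j<r\}$ is defined by the corresponding strict inequalities. This gives b).

The right-hand sides for which a finite system of linear inequalities is solvable form a closed set. Together with the continuity of the $\phi_i^{-1}$, this gives a). □

**Theorem 4.3.** *If $H$ satisfies (2.1) and each $H(\cdot,r)$ has property (R), then $H$ has no gap.*

*Proof.* By (S2) and the monotonicity of $R_t$, we may assume that $g$ has properties a) and b) of Lemma 4.2. Let $m=\min g$ and let $L>0$ be a Lipschitz constant of $g$. Put $w(t,x)=R_tg(x)$.

The function $w$ is bounded and Lipschitz, with $w\ge m$ and $w(0,\cdot)=g$. Moreover $w(t,x)$ is the supremum of $S_t\rho(x)$ over the $L$-Lipschitz ridge functions with $m\le\rho\le g$. By Ascoli's theorem and (S2), this supremum is attained. By comparison, it suffices to prove that $w$ is a supersolution.

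Let $t>0$, $r=w(t,x)$ and $(\alpha,p)\in D^-w(t,x)$. Write $(\alpha,p)$ as a convex combination $\sum\mu_i(\alpha_i,p_i)$ of limits of gradients of $w$. When $p_i\ne0$, put $q_i=Lp_i/|p_i|$.

*Step 1.* We claim that
$$\alpha_i+H(p_i,r)\ge0, \tag{4.1}$$
and that, when $p_i\neq0$,
$$\langle z-x,q_i\rangle\le-tH(q_i,r)\qquad\text{for all }z\in\{g\le r\}. \tag{4.2}$$

Fix $i$. Take $(t_j,x_j)\to(t,x)$ with $Dw(t_j,x_j)\to(\alpha_i,p_i)$, and put $r_j=w(t_j,x_j)$. Let $\rho_j$, of unit direction $y_j$, realize the supremum at $(t_j,x_j)$. The solution issued from $\rho_j$ touches $w$ from below at this point, so $Dw(t_j,x_j)$ is one of its supergradients. Lemma 4.1 a), which applies by Lemma 3.2, gives (4.1) in the limit.

If $p_i\ne0$, the same lemma shows that $Ly_j\to q_i$. Also $r_j>m$ for large $j$, since the gradient of $w$ does not vanish at $(t_j,x_j)$. As $\rho_j\le g$, Lemma 4.1 b) yields
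$$g(z)<r_j\ \Longrightarrow\ \langle z-x_j,Ly_j\rangle<-t_jH(Ly_j,r_j).$$
If $r=m$, this applies to every $z\in\{g\le r\}$ for large $j$. If $r>m$, it applies to every $z\in\{g<r\}$ for large $j$, and we then use Lemma 4.2 b). In both cases (4.2) follows.

*Step 2.* We claim that $(q_i)$ is admissible for $H(\cdot,r)$. Otherwise, for some $r'>r$ close to $r$, there is $\theta\in\Theta$ such that
$$H(e,r')<\sum\theta_iH(q_i,r),\qquad e=\sum\theta_iq_i .$$
Since $H(q_i,r)\le H(q_i,r')$, Lemmas 3.1 and 3.2 allow us to choose $\theta$ with $e\in N_{H(\cdot,r')}$. By (4.2),
$$\langle z-x,e\rangle<-tH(e,r')$$
on the nonempty set $\{g\le r\}$. In particular $e\ne0$.

Put $y=e/|e|$. The half-space $\{z:\langle z,y\rangle\ge\langle x,y\rangle-tH(y,r')\}$ misses $\{g\le r\}$. The minimum of $g$ on it therefore exceeds $r$. Lemma 4.1 c), applied to $g_y$ at the level $r'$, gives $S_tg_y(x)>r$. This contradicts $w(t,x)=r$.

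*Step 3.* If all the $p_i$ vanish, (4.1) gives $\alpha+H(p,r)\ge0$. Otherwise replace each vanishing $p_i$ by $\varepsilon$ times a nonvanishing one. The resulting family is admissible, by Step 2 and (R). Letting $\varepsilon\to0$, we obtain
$$\alpha+H(p,r)\ge\sum\mu_i\big(\alpha_i+H(p_i,r)\big)\ge0 .\qquad\square$$

## 5. Necessity of the rescaling property

We begin by freezing the variable $u$.

**Lemma 5.1.** *If $H$ has no gap, then for each $r$ the Hamiltonian $F=H(\cdot,r)$ has no gap.*

*Proof.* Put $g^\varepsilon=r+\varepsilon g(\cdot/\varepsilon)$, so that $(g^\varepsilon)_y=(g_y)^\varepsilon$. The function $\varepsilon^{-1}\big(S_{\varepsilon t}g^\varepsilon(\varepsilon x)-r\big)$ is the solution with datum $g$ for the Hamiltonian $H(p,r+\varepsilon u)$. So this Hamiltonian has no gap. By (S3), its solutions with data $g$ and $g_y$ converge to those for $F$ as $\varepsilon\to0$, uniformly in $y$. □

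Until Theorem 5.8, $S_t$ and $R_t$ refer to $u_t+F(Du)=0$, where $F$ is continuous and $F(0)=0$.

**Lemma 5.2.** *If $S_1g$ is quasiconvex for all $g\in\mathcal Q$, then $F$ is concave on rays. This applies in particular when $F$ has no gap.*

*Proof.* Let $y,y'$ be orthonormal. Let $q$ be affine and positive on $[-2,2]$, and extend it continuously by constants. Denote by $T_M$ the truncation to $[-M,M]$. For $0<\varepsilon\le1$ set
$$f_\varepsilon(x)=T_M\Big(\frac{\langle x,y\rangle}{q(\xi)}\vee M(2|\xi|-3)\Big),\qquad \xi=\varepsilon\langle x,y'\rangle .$$
For fixed $M$ these functions are equi-Lipschitz. For $-M\le r<M$, the set $\{f_\varepsilon\le r\}$ is given by $M(2|\xi|-3)\le r$ and $\langle x,y\rangle\le rq(\xi)$. The first inequality forces $|\xi|<2$, so the set is convex and $f_\varepsilon\in\mathcal Q$.

Hence $(s,\xi)\mapsto S_1f_\varepsilon(sy+\xi y'/\varepsilon)$ is quasiconvex on $\mathbb R\times[-1,1]$. By (S2), as $\varepsilon\to0$ it tends to
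$$S_1\big[T_M(\langle\cdot,y\rangle/q(\xi))\big](sy).$$
As $M\to\infty$, this tends to $s/q(\xi)-F(y/q(\xi))$. Indeed, this follows from the finite speed of propagation when $F$ is Lipschitz, and then from (S3) in general.

The limit is quasiconvex, so the set $\{s\le q(\xi)F(y/q(\xi)),\ |\xi|\le1\}$ is convex. Thus $q\mapsto qF(y/q)$ is locally concave, hence concave, on $]0,+\infty[$. This is equivalent to the concavity of $F$ on the ray of $y$. □

From now on $F$ is concave on rays. For $a>0$ we set
$$\ell_a(y)=\sup_{q>0}q\big(F(y/q)-a\big),\qquad \ell_\infty=\inf_{a>0}\ell_a,\qquad U_a=\{\ell_a>\ell_\infty\}.$$
The value $-\infty$ is allowed for $\ell_\infty$.

**Lemma 5.3.** *a) Each $\ell_a$ is finite, continuous and p.h. The function $a\mapsto\ell_a(y)$ is convex and nonincreasing, and*
$$F=\inf_{a>0}(a+\ell_a). \tag{5.1}$$

*b) For every $b>a$ one has $U_a=\{\ell_a>\ell_b\}$. The sets $U_a$ are open, and they increase to $U_F$ as $a\downarrow0$.*

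*c) $\ell_a=F$ on $N_F$, and $F>\ell_\infty$ on $U_F$.*

*Proof.* The function $K(q)=qF(y/q)$ is concave and nondecreasing. It is constant exactly when $y\in N_F$.

For bounded $y$ and large $q$ we have $K(q)-aq\le-aq/2$. For $q\le\delta$ we have $K(q)-aq\le(K(\delta)-a\delta)+a\delta$. So $\ell_a$ is a locally uniform limit of maxima over compact intervals, and it is finite and continuous. Homogeneity and the behaviour in $a$ follow from the definition.

Since the supergradients of $K$ are nonnegative,
$$K(q)=\inf_{a>0}\big(\ell_a(y)+aq\big).$$
This contains (5.1). It also shows that $K$ is constant exactly when $a\mapsto\ell_a(y)$ is, the two constants being equal. A convex nonincreasing function decreases strictly until it reaches its infimum, and b) follows.

Finally $K\ge\ell_\infty(y)$. If $F(y)=\ell_\infty(y)$, the concave function $K$ has a minimum at $q=1$ and is constant. This completes c). □

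**Proposition 5.4.** *For $g$ bounded and Lipschitz, $y\ne0$ and $t>0$,*
$$S_tg_y(x)\le r\iff\langle x,y\rangle\le g^c(y,r+ta)+t\ell_a(y)\ \text{ for all }a>0. \tag{5.2}$$

*Proof.* We may take $|y|=1$. Write $g_y=\phi(\langle\cdot,y\rangle)$, with Lipschitz constant $L$, and put
$$\Lambda_t\phi(s)=\sup_{a>0}\big(\phi(s-t\ell_a(y))-ta\big).$$
We first check that $v(t,x)=\Lambda_t\phi(\langle x,y\rangle)$ equals $S_tg_y(x)$. This is the Lax formula for a concave Hamiltonian on a half-line.

The convexity of $\ell_a(y)$ in $a$ and the monotonicity of $\phi$ give $\Lambda_{t+\tau}=\Lambda_\tau\Lambda_t$. By (5.1),
$$|\Lambda_\tau\phi-\phi|\le\tau\big(1+L|\ell_1(y)|+|F(Ly)|\big).$$
Hence $v$ is Lipschitz, with initial value $g_y$. By (5.1) again, it is a supremum of subsolutions, and so a subsolution. Next,
$$v(t,x)\ge v(t-\tau,x-\tau\ell_a(y)y)-\tau a .$$
So every subgradient $(\alpha,\lambda y)$ of $v$, where necessarily $\lambda\geq0$, satisfies $\alpha+a+\lambda\ell_a(y)\ge0$ for all $a$. Thus $v$ is also a supersolution.

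Consequently $S_tg_y(x)\le r$ means that $\phi(\langle x,y\rangle-t\ell_a(y))\le r+ta$ for all $a$. By (2.2) and the continuity of $\phi$, this follows from the right-hand side of (5.2). Conversely, it implies $\langle x,y\rangle-t\ell_{a'}(y)<g^c(y,r+ta)$ for $0<a'<a$, and we let $a'\to a$. □

For convex data, Hopf's formula has the semigroup property ([12]). The next lemma extracts what this property requires of $R_t$ when the datum is a maximum of steep steps of different heights.

**Lemma 5.5.** *Assume that $F$ has no gap. Let finitely many triples $(y_i,a_i,k_i)$, with $y_i\ne0$, $a_i>0$ and $k_i\in\mathbb R$, satisfy*
$$\ell_a\Big(\sum_{a_i\ge a}s_iy_i\Big)\ge\sum_{a_i\ge a}s_ik_i\qquad\text{for all }a>0,\ s_i\ge0. \tag{5.3}$$
*Then, for $0<b<2\min a_i$ and all $s_i\ge0$,*
$$\ell_b\Big(\sum s_iy_i\Big)\ge\sum s_i\big(2k_i-\ell_{2a_i-b}(y_i)\big). \tag{5.4}$$

*Proof.* Let $\phi_i$ rise linearly from $0$ to $2a_i$ on $[-2k_i,-2k_i+\varepsilon]$ and be constant on either side. Put $\rho_i=\phi_i(\langle\cdot,y_i\rangle)$ and $g=\max_i\rho_i\in\mathcal Q$.

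For $a>0$, the set $\{g<2a\}$ contains the polyhedron
$$\{z:\langle z,y_i\rangle\le-2k_i\text{ whenever }a_i\ge a\}.$$
By (5.3) and Farkas' lemma this polyhedron is nonempty. By (5.3) and linear programming duality its support function is at least $-2\ell_a$. Hence $g^c(y,2a)+2\ell_a(y)\ge0$ for all $y$ and $a$, and (5.2) gives
$$R_2g(0)\le0. \tag{5.5}$$

Let $f=S_1g$. If $f(z)<b$, then $S_1\rho_i(z)\le b$. Apply (5.2) to $\rho_i$, with $t=1$, $r=b$ and $a=2a_i-b$. This gives $\langle z,y_i\rangle\le\varepsilon-2k_i+\ell_{2a_i-b}(y_i)$. Therefore
$$f^c\Big(\sum s_iy_i,b\Big)\le\sum s_i\big(\varepsilon-2k_i+\ell_{2a_i-b}(y_i)\big). \tag{5.6}$$

We now use the absence of gap for the first time. By (5.5), $S_1f_y(0)\le S_1f(0)=S_2g(0)\le0$. So (5.2) gives $f^c(y,b)+\ell_b(y)\ge0$ for $y\ne0$. In particular $\{f<b\}$ is nonempty, and the inequality holds for $y=0$ too. Combine it with (5.6) and let $\varepsilon\to0$. □

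Lemma 5.5 lets certain inequalities improve themselves. For $y,z\ne0$ put
$$\kappa_a(y,z)=\inf_{s>0}\frac{\ell_a(y+sz)-\ell_a(y)}{s}.$$
Letting $s\to\infty$ shows that $\kappa_a(y,z)\le\ell_a(z)$. Equality holds exactly when the pair $(y,z)$ is admissible for $\ell_a$.

**Lemma 5.6.** *Assume that $F$ has no gap.*

*a) If $\kappa_a(y,z)>\ell_\infty(z)$, then $(y,z)$ is admissible for $\ell_a$.*

*b) If $(y,z)$ is admissible for $\ell_a$, if $b>a$ and if $z\in U_b$, then $(y,z)$ is admissible for $\ell_b$.*

*Proof.* a) Write $\kappa=\kappa_a(y,z)$ and suppose that $\ell_\infty(z)<\kappa<\ell_a(z)$. Then $\kappa=\ell_{a'}(z)$ for some $a'>a$, and $z\in U_{a'}$. Since $\ell$ is nonincreasing in its index, the triples $(y,a,\ell_a(y))$ and $(z,a',\kappa)$ satisfy (5.3). Now (5.4) with $b=a$ gives
$$\kappa\ge2\kappa-\ell_{2a'-a}(z)>\kappa,$$
which is absurd.

b) Let $a'$ be the largest number in $[a,b]$ for which $(y,z)$ is admissible for $\ell_{a'}$. Suppose that $a'<b$, and take $b'\in\,]a',b]$ close to $a'$. The triples $(y,b',\ell_{b'}(y))$ and $(z,a',\ell_{a'}(z))$ satisfy (5.3). So (5.4), used at $b'$, gives
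$$\kappa_{b'}(y,z)\ge2\ell_{a'}(z)-\ell_{2a'-b'}(z).$$
As $b'\to a'$, the right-hand side tends to $\ell_{a'}(z)>\ell_\infty(z)$. By a), this contradicts the choice of $a'$. □

**Proposition 5.7.** *If $F$ has no gap, each $\ell_b$ is concave on every segment contained in $U_F$.*

*Proof. Step 1: $\ell_a$ is concave near each $e\in U_a$.* By continuity we can choose $h\in\mathbb R$ and $\eta,\delta>0$ such that, on the ball $B(e,3\delta)$,
$$\ell_{a+1}<h,\qquad\eta<\ell_a-h<2\eta .$$
This ball does not contain $0$. Let $y,z\in B(e,\delta)$. For $0<d\le2$ put
$$y_d=z+d(y-z)\in B(e,3\delta),\qquad\chi(d)=\frac{\ell_a(y_d)-h}{d}.$$

Call $d$ a *record* if $\chi\ge\chi(d)$ on $]0,d]$. This means that
$$\ell_a(\theta y_d+(1-\theta)z)\ge\theta\ell_a(y_d)+(1-\theta)h\qquad(0<\theta\le1),$$
that is, $\kappa_a(y_d,z)\ge h$. Since $h>\ell_\infty(z)$, Lemma 5.6 a) lets us replace $h$ in this inequality by the larger number $\ell_a(z)$. So every record $d$ is strict: $\chi>\chi(d)$ on $]0,d[$.

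As $\chi(0+)=+\infty$, the function $\chi$ has a minimum $\mu$ on $]0,1]$, and $\mu>\eta>\chi(2)$. If $\chi(1)>\mu$, the first $d>1$ with $\chi(d)=\mu$ is a record which is not strict. Hence $1$ is a record, and $(y,z)$ is admissible for $\ell_a$.

*Step 2.* Let $I\subset U_F$ be a closed segment. Let $B$ be the set of $b>0$ for which $\ell_b$ passes strictly below its chord somewhere on $I$. This set is open. For small $a$ we have $I\subset U_a$ by compactness, and then $\ell_a$ is concave on $I$ by Step 1. So $B$ contains no small numbers.

Let $b\in B$, and let $e$ be a dent of $\ell_b$ on $I$. Suppose that $z\in I\cap U_b$ with $z\ne e$, and choose $y\in I$ on the other side of $e$. The pair $(y,z)$ is admissible for $\ell_a$ when $a$ is small. By Lemma 5.6 b) it is admissible for $\ell_b$, which is impossible. Since $U_b$ is open, we conclude that $I\cap U_b=\emptyset$.

Thus $\ell_b|_I=\ell_\infty|_I$ for all $b\in B$. By continuity in $b$, the set $B$ is closed in $]0,+\infty[$. It is therefore empty. As $I$ is arbitrary, the proposition follows. □

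We can now prove the main result.

**Theorem 5.8.** *Let $n\ge2$ and let $H$ satisfy (2.1). The following assertions are equivalent.*

*a) For every $r$, the function $H(\cdot,r)$ has property (R).*

*b) $S_tg=\sup_{y\ne0}S_tg_y$ for all $g\in\mathcal Q$ and $t>0$.*

*c) There exist maps $\Phi_{t,y}:\bar{\mathbb R}^{\mathbb R}\to\bar{\mathbb R}^{\mathbb R^n}$, with no regularity or monotonicity required, such that*
$$S_tg=\sup_{y\neq0}\Phi_{t,y}\big(g^c(y,\cdot)\big)\qquad\text{for all }g\in\mathcal Q,\ t>0 .$$

*Proof.* Theorem 4.3 shows that a) implies b), and (2.2) shows that b) implies c). If c) holds, apply it to $g_y$:
$$\Phi_{t,y}\big(g^c(y,\cdot)\big)=\Phi_{t,y}\big((g_y)^c(y,\cdot)\big)\le S_tg_y .$$
Hence $S_tg\le R_tg$, which is b).

Assume b) and fix $r$. By Lemmas 5.1 and 5.2, the function $F=H(\cdot,r)$ has no gap and is concave on rays. Let $(p_i)$ be admissible for $F$. Let $C$ be the set of vectors $k=(k_i)$ such that
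$$F\Big(\sum\theta_ip_i\Big)\ge\sum\theta_ik_i\quad\text{whenever }\theta\in\Theta\text{ and }\sum\theta_ip_i\in N_F .$$
The set $C$ is closed, convex and stable under lowering coordinates. It contains $k^0=(F(p_i))$.

Put $k(a)=(\ell_a(p_i))$ and $A=\{a>0:k(a)\in C\}$. The set $A$ is closed in $]0,+\infty[$. By Lemma 5.3 c), $k(a)\le k^0$ for large $a$, so $A$ is nonempty.

We show that $A$ is open. Let $a\in A$. Proposition 5.7, Lemma 3.1 and homogeneity give
$$\ell_a\Big(\sum s_ip_i\Big)\ge\sum s_i\ell_a(p_i)\qquad(s_i\ge0). \tag{5.7}$$
So Lemma 5.5 applies to the triples $(p_i,a,\ell_a(p_i))$, with $b=a/2$. Since $\ell_{a/2}=F$ on $N_F$, it shows that
$$k^1=2k(a)-k(3a/2)\in C .$$
There are three kinds of indices:

- if $p_i\in U_a$, then $k^1_i>k_i(a)$;
- if $p_i\in U_F\setminus U_a$, then $k^1_i=k_i(a)<k^0_i$;
- if $p_i\in N_F$, then $k^1_i=k^0_i=k_i(b)$ for every $b$.

For small $\varepsilon>0$, the vector $(1-\varepsilon)k^1+\varepsilon k^0\in C$ therefore dominates $k(b)$ for all $b$ close to $a$. Thus $A$ is open, and (5.7) holds for every $a>0$.

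Finally, let $\lambda_i>0$ and $\theta\in\Theta$. By (5.1) and (5.7),
$$F\Big(\sum\theta_i\lambda_ip_i\Big)\ge\inf_{a>0}\sum\theta_i\big(a+\ell_a(\lambda_ip_i)\big)\ge\sum\theta_iF(\lambda_ip_i).$$
So $F$ has property (R). □

**Remark 5.9.** If $H=F(p)$ has property (R), Proposition 5.4 makes the solution explicit in terms of Volle's conjugate. For $g\in\mathcal Q$,
$$\{S_tg\le r\}=\bigcap_{y\ne0}\ \bigcap_{a>0}\big\{x:\langle x,y\rangle\le g^c(y,r+ta)+t\ell_a(y)\big\}.$$

## 6. Applications and examples

In several natural classes, property (R) leaves only the cases already known.

**Corollary 6.1.** *Let $H$ satisfy (2.1) and have no gap, and let $F=H(\cdot,r)$.*

*a) If $F$ is convex, it is sublinear.*

*b) If $F$ is differentiable at $0$, it is concave.*

*c) If $F$ is a function of a norm, or is real analytic on $\mathbb R^n\setminus\{0\}$, it is concave or p.h.*

*Proof.* By Theorem 5.8, $F$ has property (R), so Lemma 3.2 applies. In case a), $F$ is both convex and concave on rays, hence p.h.

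In case b), subtract a linear function so that $DF(0)=0$. Then $F\le0$ by concavity on rays, and $F=0$ on $N_F$. Lemma 3.1 with $k_i=F(p_i)$ shows that $F$ is concave.

In case c), suppose that $F$ is not p.h. If $F$ is a function of a norm, then $U_F=\mathbb R^n\setminus\{0\}$. If $F$ is analytic, some function $F(\lambda\,\cdot)-\lambda F$ is nonzero on a dense set. Then $U_F$ is dense, and $D^2F\le0$ away from $0$. In both cases $F$ is concave on all segments which avoid $0$, and by continuity on all segments. □

In general there are other Hamiltonians without gap.

**Example 6.2.** For $p=(\xi_1,\dots,\xi_n)$ and $\beta>0$, let $F(p)=|\xi_1\cdots\xi_n|^\beta$. *Then $F$ has no gap if and only if $\beta\le1/n$.*

For $\beta>1/n$ it is not concave on rays, and for $\beta=1/n$ it is p.h. Let $\beta<1/n$, so that $F$ is neither convex, concave nor p.h. The cone $N_F$ is the union of the coordinate hyperplanes, on which $F$ vanishes. On each open orthant $F$ is positive and concave. By Lemma 3.1, a family is admissible exactly when no convex combination lying in $N_F$ gives positive weight to a member lying in $U_F$. This condition is invariant under rescaling.

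Coercive examples depending on $u$ are given by
$$H(p,r)=c(r)\|p\|_1+d(r)|\xi_1\cdots\xi_n|^\beta,\qquad0<\beta\le1/n,$$
with $c>0$ and $d\ge0$ continuous and nondecreasing. A family contained in a closed orthant is admissible, by concavity. Any other family has two members with opposite signs in some coordinate. The chord inequality then fails at the point between them where this coordinate vanishes. Hence (R) holds.

**Example 6.3.** The proof of Lemma 5.5 produces explicit gaps. Let $F(p)=2|p|^{1/2}$, so that $\ell_a(y)=|y|/a$. Take unit vectors with $\langle y_1,y_2\rangle=1/2$. The triples $(y_1,1,1)$ and $(y_2,2,1/2)$ satisfy (5.3), because $|s_1y_1+s_2y_2|\ge s_1+s_2/2$.

Let $g$ be the corresponding datum with $\varepsilon=10^{-3}$, let $f=S_1g$, and let $y=3y_1+y_2$. By (5.5), $R_2g(0)=0$. By (5.6),
$$f^c(y,1)\le-\tfrac{11}{3}+4\varepsilon<-3.66 .$$
If $S_2g(0)\le0.01$, then (5.2) with $t=1$ and $a=0.99$ would give
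$$f^c(y,1)\ge-\sqrt{13}/0.99>-3.65 .$$
Hence $S_2g(0)-R_2g(0)>1/100$. The data $\lambda g(\cdot/\lambda)$ have the same Lipschitz constant as $g$, and they give a gap larger than $t/200$ at time $t=2\lambda$.

The joint quasiconvexity found in [15] is more restrictive than the absence of gap.

**Proposition 6.4.** *Let $H$ satisfy (2.1). The function $(t,x)\mapsto S_tg(x)$ is quasiconvex on $]0,+\infty[\times\mathbb R^n$ for every $g\in\mathcal Q$ if and only if each $H(\cdot,r)$ is p.h.*

*Proof.* Suppose that each $H(\cdot,r)$ is p.h. By Lemma 4.1 b), c) and (2.2),
$$S_tg_y(x)<r\iff\langle x,y\rangle<g^c(y,r)+tH(y,r).$$
So $S_tg_y(x)$ is jointly quasiconvex, and Theorem 4.3 gives the same property for $S_tg(x)$. This also recovers the formula of [6].

Conversely, the rescaling in Lemma 5.1 transfers joint quasiconvexity to $F=H(\cdot,r)$. By Lemma 5.2, $F$ is concave on rays. Fix $y\ne0$, and let $\rho$ be the ridge function which rises linearly from $0$ to $1$ for $0\le\langle x,y\rangle\le\varepsilon$. By (5.2), the solution for $F$ issued from $\rho$ is at most $0$ exactly when
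$$\langle x,y\rangle\le\inf_{0<a\le1/t}\big(\varepsilon ta+t\ell_a(y)\big).$$
The right-hand side must be concave in $t$. Letting $\varepsilon\to0$, we find that $t\mapsto t\ell_{1/t}(y)$ is concave. So $a\mapsto\ell_a(y)$ is concave, hence affine. It is nonincreasing, and $\ell_a(y)\ge qF(y/q)-aq$ for every $q>0$, so its slope is zero. By Lemma 5.3 b), $y\in N_F$. □

**Remark 6.5.** The condition $H(0,\cdot)=0$ cannot be dropped from Theorem 4.3. Take $H(p,r)=r|p|-1$. Each $H(\cdot,r)$ satisfies (R), since additive constants do not affect admissibility. Let $g=\phi(|\cdot|)$ with $\phi(s)=(s^+\wedge1)-1$. The function $v=u-t$ solves $v_t+(v+t)|Dv|=0$.

For $|y|=1$, the function $\phi(\langle x,y\rangle+t-t^2/2)$ is a supersolution of this equation with datum $g_y$. Hence $R_2g(0)\le1$. On the other hand,
$$\big((|x|+t/2-t^2/2)\wedge\tfrac12\big)-1$$
is a subsolution which starts below $g$. So the solution $v$ with datum $g$ is at least $-7/8$ at $t=1/2$, and therefore at all later times. This gives $S_2g(0)\ge9/8$.
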